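\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\parskip \baselineskip
\newcommand{\Mod}{\mbox{Mod}}
\newcommand{\cl}{\mbox{cl}}
\newcommand{\ra}{\rightarrow}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{{\cal B}}
\newcommand{\fin}{\hfill $\blacksquare$}
\newcommand{\thm}[2]{\fbox{\parbox{0.97\textwidth}{\medskip {\bf #1:} #2 \medskip}}}

\begin{document}
\begin{center}
{\bf HOW FAR CAN THE MODELS OF A HORN FORMULA BE COMPRESSED?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
A{\scriptsize BSTRACT}: {\footnotesize The $N$ models of any Horn formula with $w$ variables and $h$ clauses form a union of $O(w^2N2^{-\sigma})$ possibly overlapping wildcard rows, where $\sigma$ equals $(\log N)^2/w$ up to factors polylogarithmic in $h+w$. A randomized algorithm finds such a representation within the same bound, up to a polynomial factor. For acyclic formulae, in particular for simplicial complexes, disjoint $\{0,1,2\}$-valued rows suffice. In the worst case no kind of wildcard row, decision diagram or circuit that translates into DNNF improves $\sigma$ by more than logarithmic factors and an additive $O(\log w)$. For formulae of polynomial size, superpolynomial compression is therefore guaranteed from roughly $2^{\sqrt w}$ models onwards, and not below.}
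\end{quote}

{\bf 1. Introduction}

Take five variables and the implications
$$\{1,2\}\ra\{4\},\quad \{4\}\ra\{1,2\},\quad \{2,3\}\ra\{5\},\quad \{5\}\ra\{2,3\}.$$
They say that $a_4=a_1\wedge a_2$ and $a_5=a_2\wedge a_3$. The eight models fit into two rows:

\hspace*{2cm}\begin{tabular}{|l|c|c|c|c|c|}\hline
$\rho_1=$ & $2$ & $0$ & $2$ & $0$ & $0$\\ \hline
$\rho_2=$ & $u_1$ & $1$ & $u_2$ & $u_1$ & $u_2$\\ \hline
\end{tabular}

Table 1

An entry $2$ is free. Entries carrying the same symbol $u_i$ form a {\it block}, which is either all $0$ or all $1$. Now add a sixth variable $a_6=a_1\wedge a_3$. There are still eight models, but no row can hold more than two of them. We shall see that this is, in quantitative terms, about the worst that can happen to a Horn formula: preventing compression takes roughly one variable for each {\it pair} of degrees of freedom.

Wild [W] generates the $N$ models of a Horn formula as a union of $R$ multivalued rows, with applications to closure systems (such as the subalgebras of a finite algebra) and to simplicial complexes. The benefit of the method lies in $R$ being far below $N$. This is often observed, but the only bound offered in [W, Section 7] is $R\le N$. The general bounds for converting a CNF into a DNF [MRW], [IMP] measure the saving against $2^w$, where $w$ is the number of variables. They are of no help once $N$ is well below $2^w$.

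Here we determine how much can be saved against $N$ itself. Let $\varphi$ be a Horn formula with $w$ variables, $h$ clauses of length at most $d$, and $N\ge2$ models. With logarithms to base 2 put
\begin{equation}\label{par}
\ell:=\lfloor\log N\rfloor,\quad \lambda:=\log\frac{4w}{\ell},\quad
\mu:=\min\{\log(h+w+2),\,d\lambda\},\quad s:=\frac{\ell^2}{w\mu\lambda}.
\end{equation}
Both $\lambda$ and $\mu$ are at most logarithmic, so $s$ is essentially $\ell^2/w$. Throughout, $c:=2^{-17}$; no constant has been optimized.
\begin{enumerate}
\item[(i)] The models of {\it every} such $\varphi$ form a union of $O(w^2N2^{-cs/\lambda})$ rows like those of Table 1. The rows may overlap. A randomized algorithm finds such a union in time $N2^{-cs/\lambda}$ times a polynomial (Theorem 2, the main result).
\item[(ii)] If $\varphi$ is acyclic, then $4N2^{-cs}$ {\it disjoint} $\{0,1,2\}$-valued rows suffice (Theorem 1). For these rows the exponent is optimal up to the value of $c$ (Theorem 4).
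\item[(iii)] For all $2\le\ell\le w/2$ there is a Horn formula with $d=3$ and $N=2^\ell$ all of whose DNNFs have size $\Omega(N2^{-6\lambda\ell^2/w}/w)$ (Theorem 5). This bound covers our rows, the rows of [W], and binary decision diagrams.
\end{enumerate}
Suppose $h$ is polynomial in $w$. Then (i) saves a superpolynomial factor as soon as $\ell/(\sqrt w\log^2w)\ra\infty$, whereas by (iii) only a polynomial factor can be guaranteed for $\ell\le\sqrt w$. At the other end, if $d$ is bounded and $N\ge2^{\delta w}$, then (i) gives $O(N^{1-\varepsilon})$ rows with $\varepsilon=\varepsilon(d,\delta)>0$. The Horn property is essential. A general CNF of polynomial size can have exponentially many models and admit no compression beyond a factor $O(w)$ (Theorem 6).

Section 2 fixes notation. Section 3 treats acyclic formulae. Section 4 describes a branching step that discovers blocks, and Section 5 builds the general algorithm from it. Section 6 draws consequences for models of prescribed cardinality. Section 7 proves the lower bounds, and Section 8 compares with earlier work.

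{\bf 2. On Horn formulae, rows and parameters}

Let $W$ be the set of the $w$ variables, and identify an assignment with its set of ones. A {\it Horn clause} is written $A\ra z$, where $A\subseteq W$ and either $z\in W\setminus A$ or $z=\bot$. In the second case the clause is {\it negative}. A set $X\subseteq W$ {\it violates} $A\ra z$ if $A\subseteq X$ and $z\notin X$. The length of a clause is its number of literals, and we take $d\ge1$. An implication with several conclusions counts as several clauses. A {\it Horn formula} is an ordered list $\psi$ of Horn clauses.

The family $\Mod(\psi)$ of models is closed under intersection. Hence, if some model contains $G$, there is a least one, denoted $\cl_\psi(G)$. It can be computed, or shown not to exist, in polynomial time [DG]. The models of a satisfiable $\psi$ can be listed in time $|\Mod(\psi)|$ times a polynomial [W, Theorem 2]. The notation $O^*$ suppresses polynomial factors in $h+w$.

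Let $\B$ be a family of disjoint nonempty subsets of $W$, called blocks, and let $Y\subseteq W$ be disjoint from all of them. The associated {\it block row} is
$$[Y;\B]:=\Big\{\,Y\cup\bigcup{\cal S}\ :\ {\cal S}\subseteq\B\,\Big\}.$$
If all blocks are singletons, this is a $\{0,1,2\}$-valued row.

Both upper bounds use the auxiliary quantities
$$\kappa:=\frac{\ell}{64\lambda},\qquad t:=\Big\lfloor\frac{\ell}{128\mu}\Big\rfloor,\qquad
\Lambda:=2^{\ell/12},\qquad p:=\frac{\kappa}{16\lambda w},\qquad q:=1-p.$$
We collect the required arithmetic now. Note that $1\le\ell\le w$, $\lambda\ge2$ and $\mu\ge1$. At most $(2ew/\kappa)^\kappa$ partial assignments fix $\kappa$ or fewer variables, and $\log(2ew/\kappa)=\lambda+\log(32e\lambda)\le5\lambda$. Therefore:
\begin{equation}\label{few}
\mbox{At most $\Lambda$ partial assignments fix $\kappa$ or fewer variables.}
\end{equation}
In particular $W$ has at most $\Lambda$ subsets of size $\le\kappa$. Depending on which term attains the minimum in $\mu$,
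\begin{equation}\label{alt}
(h+w+2)^t\le\Lambda\qquad\mbox{or}\qquad(d+1)t\le\kappa .
\end{equation}
Directly from the definitions,
\begin{equation}\label{small}
t\le w,\qquad t+1\le2^t\le\Lambda,\qquad
\frac{\kappa t}{w}\ge\frac{s}{2^{13}}-1,\qquad pt\ge\frac{cs}{\lambda}-1 .
\end{equation}
Finally $1/p=256\lambda^22^\lambda$. Hence $p\le\frac12$ and $\ln(1/p)\le5\lambda$, which gives
\begin{equation}\label{pp}
p+2p\ln(1/p)\ \le\ 16\lambda p\ =\ \kappa/w .
\end{equation}

{\bf 3. Acyclic formulae}

A Horn formula $\psi$ is {\it acyclic} if the variables can be linearly ordered so that, in every non-negative clause $A\ra z$, all of $A$ precedes $z$. Negative clauses are unrestricted. Simplicial complexes and the order ideals of a poset are examples.

Call $y\in Y$ an {\it extreme point} of the model $Y$ if $Y\setminus\{y\}$ is a model too. Any other $y\in Y$ is the conclusion of a clause whose premise lies in $Y$. For acyclic $\psi$, induction along the ordering thus shows:
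\begin{equation}\label{ex}
\mbox{Every model is the closure of its set of extreme points.}
\end{equation}

\thm{Theorem 1}{Let $\varphi$ be an acyclic Horn formula with $N\ge2$ models, and let $s$ be as in (\ref{par}). A randomized algorithm with polynomial delay and polynomial space partitions $\Mod(\varphi)$ into $\{0,1,2\}$-valued rows. The expected number of rows is at most $4N2^{-cs}$.}

{\it Proof.} A {\it node} labels some variables by $0$, $1$ or $2$. It also carries a satisfiable acyclic formula $\psi$ on the set $V$ of unlabelled variables, with at most $h$ clauses of length at most $d$. Its {\it members} are the sets $X$ that obey the labels $0$ and $1$ and satisfy $X\cap V\in\Mod(\psi)$. The root has no labels and carries $\varphi$.

Choose a uniformly random ordering $x_1,\dots,x_w$ of $W$. A node of depth $i-1$ treats $x:=x_i$. If $x$ is already labelled, the node is copied to the next level. Otherwise let $C_1,\dots,C_m$ be the clauses of $\psi$ in which $x$ occurs, and let $C_j'$ be $C_j$ without the literal of $x$. There are $m+1$ candidate sons.
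\begin{itemize}
\item Son $0$ labels $x$ by $2$ and replaces every $C_j$ by $C_j'$.
\item Son $j$, for $1\le j\le m$, replaces $C_1,\dots,C_{j-1}$ by $C_1',\dots,C_{j-1}'$. It labels the variables of $C_j'$ so as to falsify $C_j'$, labels $x$ so as to satisfy $C_j$, and substitutes these values.
\end{itemize}
Unsatisfiable candidates are discarded. Since $C_j'$ implies $C_j$, members of a son are members of the father. Conversely, a member of the father belongs to son $0$ if it satisfies all $C_j'$. Otherwise it belongs to son $j$, where $C_j'$ is the first of these clauses that it falsifies. Thus the sons partition the father. Clauses are only shortened or deleted, so the formulae remain of the required kind. The nodes of depth $w$ are the desired rows, and depth-first search lists them with polynomial delay and space.

Each depth $i\le t$ has at most $\Lambda$ nodes. Under the first alternative of (\ref{alt}) this is clear. Under the second, such a node fixes at most $dt\le\kappa$ variables to $0$ or $1$. By (\ref{few}) it then suffices to see that distinct nodes of equal depth have distinct partial assignments. Consider the step where their paths part. If one path takes son $0$, it never fixes $x$, whereas the other does. If they take sons $1\le j<j'$, then the first assignment falsifies $C_j'$, whereas all members of the second node satisfy $C_j'$.

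Let $X$ be a model of $\varphi$, and consider its node of depth $i$. Call $X$ {\it poor at depth $i$} if $X\cap V$ has at most $\kappa$ extreme points with respect to the formula of that node. By (\ref{few}) and (\ref{ex}), a node of depth $i$ has at most $2^i\Lambda$ poor members. So at most $2^t\Lambda^2\le\Lambda^3$ models are poor at some depth $i<t$.

Fix $X$, and let $f_i$ be the number of $2$'s in its node of depth $i$. Put $\xi_i(X):=0$ if $X$ is poor at some depth less than $i$, and $\xi_i(X):=2^{-f_i}$ otherwise. Condition on $x_1,\dots,x_i$ and suppose $X$ is not poor at depth $i$. Its extreme points are unlabelled and hence untreated. So $x_{i+1}$ is one of them with probability at least $\kappa/w$. In that event $X$ satisfies $\psi$ for both values of $x_{i+1}$. It therefore goes to son $0$, and $f_{i+1}=f_i+1$. Consequently $\E\,\xi_t(X)\le(1-\frac{\kappa}{2w})^t$.

The number $R$ of rows is the sum of $1/|\rho(X)|$ over all models $X$, where $\rho(X)$ is the row containing $X$. Since $|\rho(X)|\ge2^{f_t}$,
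$$\E R\ \le\ \Lambda^3+N\Big(1-\frac{\kappa}{2w}\Big)^t\ \le\ 2N\Big(1-\frac{\kappa}{2w}\Big)^t\ \le\ 4N2^{-cs}.$$
The second step uses $\Lambda^3\le N/\Lambda\le N2^{-t}$, and the third uses (\ref{small}). \fin

{\bf 4. Probing for blocks}

In the presence of cycles a model need not have any extreme point. For instance, $w/2$ disjoint equivalences have $2^{w/2}$ models, no two of which differ in just one place. Even the $\{0,1,2,n\}$-valued rows of [W] then give $R=N$. So blocks are needed, and Table 1 shows that the right blocks depend on the model.

A block that can be {\it added} to a model is found by forward chaining. Let $\psi$ be a Horn formula, $x\in W$, and $b\ge1$ an integer. The {\it probe} $(x,b)$ acts on $Y\in\Mod(\psi)$ as follows. If $x\in Y$, it gives the single answer ``present'' and stops. Otherwise it puts $K_1:=\{x\}$, and for $j=1,2,\dots$ it looks up the first clause of $\psi$ violated by $Y\cup K_j$.
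\begin{itemize}
\item If there is none, the answer is ``none'', and the probe {\it succeeds with block} $K_j$.
\item Otherwise the answer is that clause $C_j$. If $C_j$ is negative or $j=b$, the probe stops without success. If not, $K_{j+1}$ is $K_j$ together with the conclusion of $C_j$.
\end{itemize}
The sequence of answers is the {\it trace} of $Y$. Its length, between $1$ and $b$, is its {\it cost}. The sets $K_j$ are determined by $x$ and the trace. They are disjoint from $Y$, and $|K_j|=j$. Success with block $K$ implies $Y\cup K=\cl_\psi(Y\cup\{x\})$.

Call $\psi$ {\it admissible} if it is satisfiable and consists of at most $h$ Horn clauses of length between $2$ and $d$, together with distinct unit clauses. It then has at most $h+w$ clauses. After removing repetitions, $\varphi$ is admissible.

\thm{Lemma 1}{Let $\psi$ be admissible and fix a probe. For each trace that occurs, the models of $\psi$ with this trace are exactly the models of an admissible formula. These formulae can be listed in polynomial time per formula.}

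{\it Proof.} The trace ``present'' just adds the unit clause $x$. Consider any other trace, or more generally any initial segment of one. A model $Y$ of $\psi$ produces it if and only if $x\notin Y$ and the following holds for each of its positions $j$.
\begin{enumerate}
\item[(a)] If the $j$-th answer is the clause $A\ra z$, then $A\setminus K_j\subseteq Y$ and $z\notin Y\cup K_j$.
\item[(b)] $Y\cup K_j$ satisfies each clause that precedes the $j$-th answer (each clause at all, if that answer is ``none'').
\end{enumerate}
The conditions (a) are unit clauses. For a clause $A\ra z$, condition (b) is void if $z\in K_j$. Otherwise it says that $Y$ satisfies $(A\setminus K_j)\ra z$. The sets $K_j$ are nested. So among $A\ra z$ and its required shortenings, the shortest implies all the others, and we keep only that one. After repetitions are removed, the resulting formula is admissible if it is satisfiable.

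To list the traces, extend initial segments one answer at a time and discard those whose formula is unsatisfiable. Every surviving segment extends to a trace. \fin

{\bf 5. Compressing an arbitrary Horn formula}

\thm{Theorem 2}{Let $\varphi$ be any Horn formula with $N\ge2$ models, and let $s,\lambda$ be as in (\ref{par}).

\medskip
(a) $\Mod(\varphi)$ is a union of $O(w^2N2^{-cs/\lambda})$ block rows, not necessarily disjoint.

\medskip
(b) A randomized algorithm, given only $\varphi$, runs in expected time $O^*(N2^{-cs/\lambda})$ and outputs block rows contained in $\Mod(\varphi)$. With probability at least $1-2^{-w}$ their union is all of $\Mod(\varphi)$.}

The plan is to partition the models by random probes, attaching to each class the blocks discovered on the way. A model $X$ is then covered by its own class, and also by classes of smaller models that have found blocks leading up to $X$. We show that in expectation exponentially many classes cover $X$, unless $X$ has a very short description. Hence most classes can be discarded at random {\it before} their members are listed.

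If $t=0$, then $cs/\lambda\le1$ by (\ref{small}), and it suffices to list all models. So let $t\ge1$. Until the end of Section 5.3 we assume that $\ell$ is known. As usual, coins of any prescribed bias are allowed.

{\bf 5.1 One run}

For each $\tau\in\{1,\dots,t\}$ choose $x_\tau\in W$ uniformly, and choose $b_\tau\in\{1,\dots,\tau\}$ with
$$\Pr(b_\tau\ge j)=1/j\qquad(1\le j\le\tau).$$
All choices are independent. They determine a tree whose nodes are triples $(\psi,\B,\tau)$, consisting of an admissible formula, a family of blocks, and a {\it budget} $\tau$. The root is $(\varphi,\emptyset,t)$. The nodes of budget $0$ are the leaves.

A node $(\psi,\B,\tau)$ with $\tau\ge1$ has one son for each trace of the probe $(x_\tau,b_\tau)$ that occurs on $\Mod(\psi)$. The son carries the formula from Lemma 1, and its budget is $\tau$ minus the cost of the trace. Its blocks are $\B\cup\{K\}$ if the trace succeeds with block $K$, and $\B$ otherwise.

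The model sets of the leaves partition $\Mod(\varphi)$. Moreover, every node $(\psi,\B,\tau)$ has this property:
\begin{equation}\label{sound}
\mbox{For all }Y\in\Mod(\psi),\ [Y;\B]\mbox{ is a block row contained in }\Mod(\varphi).
\end{equation}
This is clear at the root, and it passes to sons without a new block. If $Y$ succeeds with block $K$, then $Y$ and $Y\cup K$ are both models of the father. So $K$ avoids $Y$ and the old blocks, and
\begin{equation}\label{double}
[Y;\B\cup\{K\}]=[Y;\B]\cup[Y\cup K;\B].
\end{equation}

The tree has at most $\Lambda$ leaves. Indeed, a leaf is determined by a sequence of $t$ answers, each with at most $h+w+2$ possibilities. This settles the first alternative of (\ref{alt}).

For the second alternative, let $U$ consist of the probed variables on the path to a leaf, together with the variables of all clauses given as answers on that path. Then $|U|\le(d+1)t\le\kappa$, and all models of the leaf agree on $U$. Suppose two leaves, with models $Y$ and $Y'$, gave the same partial assignment in this way. Look at the first answer at which their paths differ. Neither answer is ``present'', because the probed variable lies in $U$. So we may assume that the answer for $Y$ is a clause $C$, while the answer for $Y'$ is a later clause or ``none''. But $Y$ and $Y'$ agree on the variables of $C$. Hence $Y'\cup K_j$ violates $C$ as well, a contradiction. Now (\ref{few}) applies.

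It follows that the tree has at most $(t+1)\Lambda\le\Lambda^2$ nodes. The run builds the tree and produces rows by two rules.
\begin{enumerate}
\item[(R1)] For each node $(\psi,\B,\tau)$ and each $G\subseteq W$ with $|G|\le\kappa$, output $[\cl_\psi(G);\B]$ if this closure exists.
\item[(R2)] Select each leaf independently with probability $\Lambda^{-3}$. For a selected leaf with {\it father} $(\psi,\B,\tau)$, list all models $Y$ of the leaf. For each of them output $[Y;\B]$, and also $[\cl_\psi(Y\cup\{x_\tau\});\B]$ if this closure exists.
\end{enumerate}
By (\ref{sound}) these rows contain only models of $\varphi$. Their expected number is at most
\begin{equation}\label{cost}
\Lambda^3+2N\Lambda^{-3}\ \le\ 3N\Lambda^{-3},
\end{equation}
and the expected time of the run is $O^*(N\Lambda^{-3})$.

{\bf 5.2 Every model is covered many times}

Fix $X\in\Mod(\varphi)$. A node $(\psi,\B,\tau)$ {\it holds} $X$ if $X\in[Y;\B]$ for some $Y\in\Mod(\psi)$. A leaf {\it serves} $X$ if selecting it in (R2) would produce a row containing $X$. By (\ref{double}), a leaf that holds $X$ also serves $X$.

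Give a node the {\it score} $\Lambda$ if one of its rows in (R1) contains $X$. Otherwise give it score $1$ if it is a leaf serving $X$, and score $0$ if not. Let $M(v)$ be the total score of the subtree rooted at $v$.

\thm{Lemma 2}{If the node $v=(\psi,\B,\tau)$ holds $X$, then $\E M(v)\ge q^{-\tau}/w$. The expectation is over the pairs $(x_i,b_i)$ with $i\le\tau$.}

{\it Proof.} We use induction on $\tau$. For $\tau=0$ the score of $v$ is at least $1$.

Let $\tau\ge1$, and take $Y\in\Mod(\psi)$ with $X\in[Y;\B]$. If $Y=\cl_\psi(G)$ for some $G$ with $|G|\le\kappa$, then $v$ itself has score $\Lambda\ge2^t\ge q^{-\tau}$. So assume that every $G$ with $\cl_\psi(G)=Y$ has more than $\kappa$ elements.

Let $Z$ be a {\it lower cover} of $Y$, that is, a model of $\psi$ that is maximal among those properly contained in $Y$. Put $B:=Y\setminus Z$ and probe $Z$ at some $x\in B$. If a subset of $Y$ violates a clause, then this clause is not negative and its conclusion lies in $Y$. Therefore all sets $K_j$ stay inside $B$. By the maximality of $Z$, the set $Z\cup K_j$ is a model exactly when $K_j=B$. So the probe $(x,b)$ succeeds with block $B$ at cost $|B|$ if $b\ge|B|$, and stops at cost $b$ if $b<|B|$.

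We associate with $Z$ a nonempty set $K(Z)\subseteq B$ and an event.

{\bf Case 1:} $|B|\le\tau$. Put $K(Z):=B$. The event is ``$x_\tau\in B$ and $b_\tau\ge|B|$'', which has probability $\frac{|B|}{w}\cdot\frac1{|B|}=\frac1w$. When it occurs, the son containing $Z$ receives the block $B$. It holds $X$ by (\ref{double}), and its budget is $\tau-|B|$. By induction its subtree has expected score at least $q^{|B|-\tau}/w$.

{\bf Case 2:} $|B|>\tau$. Fix one $x\in B$, and let $K(Z)$ be the last set $K_\tau$ that the probe $(x,\tau)$ forms on $Z$. The event is ``$x_\tau=x$ and $b_\tau=\tau$'', which has probability $\frac1{w\tau}\ge\frac1{w^2}$. When it occurs, the son containing $Z$ is a leaf. This leaf serves $X$, because $\cl_\psi(Z\cup\{x\})=Y$.

In both cases the event contributes at least $q^{|K(Z)|-\tau}/w^2$ to $\E M(v)$, through the son containing $Z$. Here we used that the subtrees of the sons are built from pairs $(x_i,b_i)$ with $i<\tau$, and these are independent of $(x_\tau,b_\tau)$.

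Let ${\cal K}$ be the family of distinct sets $K(Z)$, and keep one $Z$ for each $K\in{\cal K}$. If the events of several kept $Z$ occur together, the corresponding sons are distinct, because their traces end with different sets $K$. They also differ from the son containing $Y$, since $x_\tau\in Y\setminus Z$. The son containing $Y$ always holds $X$, and its budget is at least $\tau-b_\tau$. Adding up,
\begin{equation}\label{rec}
\E M(v)\ \ge\ \frac{q^{-\tau}}{w}\Big(\E\,q^{b_\tau}+\frac1w\sum_{K\in{\cal K}}q^{|K|}\Big).
\end{equation}
The first term in the bracket satisfies
$$\E\,q^{b_\tau}=1-\sum_{j=1}^{\tau}\frac{pq^{j-1}}{j}\ \ge\ 1-\frac pq\ln\frac1p\ \ge\ 1-2p\ln\frac1p .$$
For the second term, put each element of $Y$ into a set $G$ independently with probability $p$. Then add one element from each $K\in{\cal K}$ that was missed. The resulting $G\subseteq Y$ lies in no lower cover of $Y$. So $\cl_\psi(G)=Y$, and hence $|G|>\kappa$. Taking expectations gives
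$$pw+\sum_{K\in{\cal K}}q^{|K|}\ \ge\ \kappa .$$
The bracket in (\ref{rec}) is therefore at least $1-2p\ln(1/p)+\kappa/w-p$. By (\ref{pp}) this is at least $1$. \fin

{\bf 5.3 Proof of Theorem 2}

The root holds $X$. Its total score $M$ thus satisfies $\E M\ge q^{-t}/w$. Also $M\le\Lambda^3$, since there are at most $\Lambda^2$ nodes.

Given the tree, the run covers $X$ with probability at least $M/(2\Lambda^3)$. This is clear if (R1) covers $X$. Otherwise $M$ is the number of leaves serving $X$, and $1-(1-\Lambda^{-3})^M\ge M/(2\Lambda^3)$. Altogether, one run covers $X$ with probability at least $q^{-t}/(2w\Lambda^3)$.

Perform $\lceil6w^2q^t\Lambda^3\rceil$ independent runs. They miss a given model with probability at most $e^{-3w}$, and so they miss some model with probability at most $2^we^{-3w}<\frac12$. Because $q^t\Lambda\ge1$, there are at most $7w^2q^t\Lambda^3$ runs. By (\ref{cost}) and (\ref{small}) the expected total number of rows is at most
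$$21\,w^2q^tN\ \le\ 21\,w^2e^{-pt}N\ =\ O(w^2N2^{-cs/\lambda}).$$
Some successful outcome has at most twice the expected number of rows, which proves (a). The expected time is $O^*(N2^{-cs/\lambda})$.

It remains to dispense with the knowledge of $\ell$. Facts (\ref{few}) to (\ref{pp}) hold for any integer in $\{1,\dots,w\}$ put in place of $\ell$. The relation between $\ell$ and $N$ was used only to bound the cost. So execute the algorithm for all $w$ candidate values in an interleaved manner, and return the rows of the copy that finishes first. (A copy with $t=0$ simply lists all models.) This is slower than the copy with the correct value by a polynomial factor. The probability that any copy misses a model is at most $w2^we^{-3w}\le2^{-w}$. This proves (b). \fin

Complementing variables carries Theorem 2 over to renamable Horn formulae, among them all satisfiable 2-CNFs. A block is then a set of variables that are flipped together.

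{\bf 6. Models of fixed cardinality}

Deciding whether a Horn formula has a $k$-element model is NP-hard, because negative clauses of length two describe the independent sets of a graph. Listing all models settles the question in time $O^*(N)$. Compression improves on this.

\thm{Theorem 3}{Let $\varphi$ be a Horn formula with $N\ge2$ models and let $k\le w$. Each of the following can be done with success probability at least $2/3$.

\medskip
(a) Given integer weights of polynomial bit length on $W$, find a $k$-element model of maximum weight, or report that there is none, in expected time $O^*(N2^{-cs/\lambda})$.

\medskip
(b) For $0<\varepsilon<1$, estimate the number of $k$-element models within a factor $1\pm\varepsilon$ in expected time $O^*(\varepsilon^{-2}N2^{-cs/\lambda})$.

\medskip
If $\varphi$ is acyclic, the number of $k$-element models can be computed exactly, without error, in expected time $O^*(N2^{-cs})$ and polynomial space.}

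{\it Proof.} Compute rows by Theorem 2. The failure probability is at most $w2^we^{-3w}<\frac1{10}$. The $k$-element members of $[Y;\B]$ correspond to the choices of blocks of total size $k-|Y|$. Dynamic programming over the blocks and the total size finds the heaviest such member, counts them, and samples them uniformly, all in polynomial time. This gives (a).

For (b) we use the following result of [KLM]. Suppose each of $R$ finite sets can be counted, sampled uniformly and tested for membership. Then $O(R/\varepsilon^2)$ such operations yield a $(1\pm\varepsilon)$-estimate of the size of their union, with any prescribed constant confidence.

In the acyclic case use Theorem 1. A row with $\beta$ ones and $\gamma$ twos contributes $\binom{\gamma}{k-\beta}$. \fin

The last statement includes the face numbers of a simplicial complex given by its minimal nonfaces.

{\bf 7. Limits of compression}

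{\bf 7.1 Block rows}

\thm{Theorem 4}{Let $a,g\ge1$ and $D\ge3$ be integers. Split $w=gaD$ variables into $g$ groups of size $aD$. Let $\varphi$ consist of the negative clauses that forbid $a+1$ ones within a group. Then every representation of $\Mod(\varphi)$ as a union of block rows has at least $N2^{-O(s)}$ rows, with an absolute implied constant.}

{\it Proof.} A block row has a largest member, so it contains at most one maximal model. Thus $R\ge\binom{aD}{a}^g$. For $1\le i\le a$ we have $\binom{aD}{i-1}\le\binom{aD}{i}/(D-1)$. Summing a geometric series gives
$$N/R\ \le\ \Big(\frac{D-1}{D-2}\Big)^g\ \le\ e^{3g/D}.$$
On the other hand $N\ge D^{ag}$, so $\ell\ge\frac12ag\log D$. Hence $\lambda\le\log(8D)\le3\log D$, and $\mu\le(a+1)\lambda\le2a\lambda$. It follows that $s\ge g/(72D)$. \fin

For block rows, then, the exponent in Theorem 1 is optimal up to a constant factor, and that in Theorem 2 up to a factor $O(\lambda)$.

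{\bf 7.2 Other wildcards, decision diagrams and circuits}

A {\it DNNF} is a circuit of $\wedge$-gates and $\vee$-gates over literals in which the inputs of each $\wedge$-gate mention disjoint sets of variables [DM]. Its size is the number of gates and wires. A union of $R$ block rows, or of $R$ rows in the sense of [W], has a DNNF of size $O(wR)$. An ordered or free binary decision diagram converts to a DNNF of linear size.

A {\it rectangle} is a product ${\cal A}_1\times{\cal A}_2$, where $W$ is split into $V_1,V_2$ and the {\it side} ${\cal A}_i$ is a nonempty set of assignments to $V_i$.

\thm{Lemma 3}{Let $\varphi$ be any formula with $N\ge2$ models, and let $T\ge1$. If every rectangle contained in $\Mod(\varphi)$ has a side with at most $T$ members, then every DNNF for $\varphi$ has size $\Omega(N/(wT^3))$.}

{\it Proof.} We may assume $N>T$. At the price of a factor $O(w)$ in size, we may also assume that the DNNF has fan-in two, has no constants, mentions all variables, and is smooth [DM]. Smooth means that both inputs of each $\vee$-gate mention the same variables.

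A {\it proof tree} starts at the output and takes both inputs of each $\wedge$-gate and one input of each $\vee$-gate. It contains exactly one literal per variable, and so it spells a model. Every model is spelled by some proof tree.

For a gate $g$ with variable set $V_g$, let ${\cal A}_g$ be the set of assignments to $V_g$ that satisfy $g$. Let ${\cal A}'_g$ be the set of assignments to $W\setminus V_g$ spelled by proof trees through $g$. Exchanging the subtree below $g$ shows that ${\cal A}_g\times{\cal A}'_g\subseteq\Mod(\varphi)$.

Choose a proof tree for each model. Charge the model to a gate $g$ of that tree with $|{\cal A}_g|>T$ whose children $g'$ in the tree all have $|{\cal A}_{g'}|\le T$. Such a gate exists, and it is not a literal. By hypothesis $|{\cal A}'_g|\le T$. The models charged to $g$ have at most $T^2$ restrictions to $V_g$ if $g$ is an $\wedge$-gate, and at most $2T$ if it is an $\vee$-gate. So no gate is charged more than $2T^3$ times. \fin

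\thm{Theorem 5}{For all integers $2\le\ell\le w/2$ there is a Horn formula with $w$ variables, at most $3w$ clauses of length at most $3$, and $N=2^\ell$ models, all of whose DNNFs have size $\Omega(N2^{-6\lambda\ell^2/w}/w)$.}

{\it Proof.} Put $a:=\lceil2\lambda\ell^2/w\rceil$. Draw $w-\ell\ge w/2$ edges independently and uniformly from the complete graph on $\ell$ vertices, allowing repetitions. Two given disjoint sets of $a$ vertices are joined by no edge with probability at most $e^{-a^2w/\ell^2}\le e^{-2a\lambda}$. The number of such pairs of sets is at most $(e\ell/a)^{2a}\le(4w/\ell)^{2a}<e^{2a\lambda}$. So we can fix a multigraph in which any two disjoint sets of $a$ vertices are joined by an edge.

Take a variable $x_u$ for each vertex $u$. For each edge $uv$ take a variable $y$ and the three Horn clauses expressing $y=x_u\wedge x_v$. The models correspond bijectively to the assignments of the vertex variables.

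Let ${\cal A}_1\times{\cal A}_2$ be a rectangle of models. Let $U_i$ be the set of vertices whose variable lies in $V_i$ and takes both values on ${\cal A}_i$. Then $|{\cal A}_i|\le2^{|U_i|}$. Suppose an edge joins $u\in U_1$ to $v\in U_2$, and say its variable $y$ lies in $V_1$. Fix a member of ${\cal A}_1$ with $x_u=1$. This fixes $y$ and hence $x_v$, contrary to $v\in U_2$. So some $U_i$ has at most $a-1\le2\lambda\ell^2/w$ elements. Apply Lemma 3 with $T=2^{a-1}$. \fin

The final theorem shows that Theorem 2 has no analogue for arbitrary CNFs.

\thm{Theorem 6}{For all large $w$ there is a CNF with $w$ variables, polynomially many clauses and $N\ge2^{w/20}$ models, all of whose DNNFs have size $\Omega(N/w)$.}

{\it Proof.} Let $d$ be the least odd integer with $d\ge10\ln w$. Choose $r:=\lfloor0.95w\rfloor$ independent equations over $GF(2)$, each saying that a sum of $d$ independent uniformly random variables is zero. This system has at least $2^{w/20}$ solutions, and it is expressed by a CNF with at most $r2^d$ clauses.

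A vector of weight $j$ satisfies one equation with probability $\pi_j=\frac12(1+(1-2j/w)^d)$. We bound the expected number of solutions in three ranges of $j$.
\begin{itemize}
\item For $1\le j\le w/d$ we have $\pi_j\le1-0.4jd/w$. So $\pi_j^r\le w^{-3j}$, and there are at most $w^j$ vectors of weight $j$.
\item For $w/d\le j\le w/100$ we have $\pi_j\le0.6$, and there are at most $2^{0.09w}$ vectors in all.
\item For $w/100\le j\le w/3$ and for $j\ge2w/3$ we have $\pi_j\le\frac12+o(1)$, and there are at most $2^{0.92w+1}$ vectors in all.
\end{itemize}
All three expectations tend to $0$. So for some system every nonzero solution has weight strictly between $w/3$ and $2w/3$. No two nonzero solutions then have disjoint supports, because their sum would be too heavy. But a rectangle of solutions with two members on each side yields such a pair, by taking differences. Apply Lemma 3 with $T=1$. \fin

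{\bf 8. Positioning the results}

{\bf 8.1 Bounds in terms of $w$ and in terms of $N$}

Miltersen, Radhakrishnan and Wegener [MRW] show that CNFs of polynomial size have worst-case DNF size $2^{w-\Theta(w/\log w)}$. Impagliazzo, Matthews and Paturi [IMP] construct partitions into subcubes with savings of this kind. For $N=2^{\Theta(w)}$ and polynomial $h$, Theorems 1 and 2 achieve the same order of saving, namely $2^{\Omega(w/\log w)}$, but measured against $N$ rather than $2^w$. They remain meaningful down to about $N=2^{\sqrt w}$. We are not aware of an earlier superpolynomial improvement on $R\le N$ throughout this range, even for negative clauses alone.

If only the number of models is wanted, other methods compete. For bounded clause length, models can now be counted in time $O(2^{\delta w})$ for every $\delta>0$; see Gaspers [Gas] and the preprints discussed there. For bounded $d$ and exponentially large $N$ this is faster than counting by rows. It cannot, however, produce a representation of that size, by Theorem 5. Clinch, Gaspers, Mackenzie and Wang [CGMW] count approximately in time about the square root of a computable upper bound on $N$. That is preferable to Theorem 3(b) when such a bound is close to $N$.

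{\bf 8.2 Sources of the methods}

Splitting rows by constraints, and discarding infeasible sons by a Horn test, is the principle of exclusion of [W]. Block rows are known in extremal set theory as Boolean algebras [GRS]. The random variable order in Section 3 follows [PPZ]. Recovering a sequence of ``first clauses'' from the values of their variables is familiar from Razborov's proof of the switching lemma [T].

Cutting off a local search at a random size comes from sublinear algorithms for counting connected components, beginning with [CRT]. The random hitting set in Lemma 2 is the classical one of [A]. The link between DNNFs and rectangles is from [BCMS]. Edge variables defined as conjunctions of vertex variables recall the clique function of [BRS], and the codes in Theorem 6 are of Gallager's type [Gal].

{\bf 8.3 Two open questions}

First, can the rows in Theorem 2 be made disjoint? A model finds a block that can be added to it with few look-ups. Without acyclicity we have no equally cheap way for it to recognize a block that can be removed, and this is why our rows overlap. A constructive answer would extend the exact counting in Theorem 3 to all Horn formulae.

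Second, can $s/\lambda$ in Theorem 2 be replaced by $s$? The extra factor comes solely from the term $\ln(1/p)$ in Lemma 2, which is the price of not knowing the block sizes in advance.

{\bf References}
\begin{enumerate}
\item[{[A]}] N. Alon, Transversal numbers of uniform hypergraphs, Graphs and Combinatorics 6 (1990) 1--4.
\item[{[BCMS]}] S. Bova, F. Capelli, S. Mengel, F. Slivovsky, Knowledge compilation meets communication complexity, Proc. IJCAI 2016, 1008--1014.
\item[{[BRS]}] A. Borodin, A. Razborov, R. Smolensky, On lower bounds for read-$k$-times branching programs, Computational Complexity 3 (1993) 1--18.
\item[{[CGMW]}] K. Clinch, S. Gaspers, S. Mackenzie, Q. Wang, Faster exponential-time approximate counting via bounded self-reductions, arXiv:2607.06393.
\item[{[CRT]}] B. Chazelle, R. Rubinfeld, L. Trevisan, Approximating the minimum spanning tree weight in sublinear time, SIAM J. Comput. 34 (2005) 1370--1379.
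\item[{[DG]}] W.F. Dowling, J.H. Gallier, Linear-time algorithms for testing the satisfiability of propositional Horn formulae, J. Logic Programming 1 (1984) 267--284.
\item[{[DM]}] A. Darwiche, P. Marquis, A knowledge compilation map, J. Artificial Intelligence Research 17 (2002) 229--264.
\item[{[Gal]}] R.G. Gallager, Low-Density Parity-Check Codes, MIT Press 1963.
\item[{[Gas]}] S. Gaspers, A refutation of \#ETH via ring CSPs, and its algorithmic consequences, arXiv:2612.34699.
\item[{[GRS]}] D.S. Gunderson, V. R\"odl, A. Sidorenko, Extremal problems for sets forming Boolean algebras and complete partite hypergraphs, J. Combin. Theory Ser. A 88 (1999) 342--367.
\item[{[IMP]}] R. Impagliazzo, W. Matthews, R. Paturi, A satisfiability algorithm for AC$^0$, Proc. SODA 2012, 961--972.
\item[{[KLM]}] R.M. Karp, M. Luby, N. Madras, Monte-Carlo approximation algorithms for enumeration problems, J. Algorithms 10 (1989) 429--448.
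\item[{[MRW]}] P.B. Miltersen, J. Radhakrishnan, I. Wegener, On converting CNF to DNF, Theoretical Computer Science 347 (2005) 325--335.
\item[{[PPZ]}] R. Paturi, P. Pudl\'ak, F. Zane, Satisfiability coding lemma, Chicago J. Theoretical Computer Science 1999, Article 11.
\item[{[T]}] N. Thapen, Notes on switching lemmas, arXiv:2202.05651.
\item[{[W]}] M. Wild, Compactly generating all satisfying truth assignments of a Horn formula, arXiv:1012.1769.
\end{enumerate}
\end{document}
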